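# Ancestor Relations as Sums of Modular Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian network structure learning, one often asks how probable it is that a directed path leads from one node to another. Parviainen and Koivisto showed that, under any order-modular prior, these posterior probabilities can be computed for all pairs of $n$ nodes in $O(3^n n^2)$ time and $O(3^n)$ space. We give a shorter, self-contained proof. Having a prescribed set of descendants is a modular feature, so the ordinary recurrence over node subsets applies to it unchanged. The $2^n$ instances of this recurrence involve only $3^n$ distinct subproblems. The proof needs neither an induction over partial graphs nor the fast zeta transform.

## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG), and data rarely single out one such graph. It is therefore natural to average over all DAGs and report the posterior probabilities of *structural features*. This is best understood for *modular* features, which can be checked by examining the parents of each node separately. Given an order of the nodes, the sum over DAGs then becomes a product over nodes, as observed by Buntine [2] and by Friedman and Koller [4]. For order-modular priors, Koivisto and Sood [7] evaluate the remaining sum over orders by a recurrence in the style of Bellman [1] and Held and Karp [6].

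The existence of a directed path from $s$ to $t$, an *ancestor relation*, is not modular. Parviainen and Koivisto [8] handle it with a dedicated dynamic program, which grows a DAG node by node and records the nodes that have become descendants of $s$. They obtain the probabilities for all pairs in $O(3^n n^2)$ time and $O(3^n)$ space. Later, Chen et al. [3] and Pensar et al. [9] achieved time $O(5^n n^2)$ and $O(3^n n)$, respectively, for priors that factorize over the parent sets alone. Order-modular priors are generally not of that form,¹ and for them the proof in [8] is the simplest earlier one we know.

Does the lack of modularity really call for a dedicated recurrence? We show that it does not. An ancestor relation is a *sum* of modular features, one for each possible set of descendants, and the usual computations for these features share most of their subproblems. This yields the full result of Parviainen and Koivisto. Our contribution is the derivation. The grouping of DAGs by descendant sets, the conditions this places on parents, and their evaluation as a difference of two subset sums all come from [8], and we arrive at the same table of values.

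Section 2 describes the model and proves the theorem. Section 3 works through a small example, and Section 4 compares the two proofs.

¹ For example, the prior proportional to the number of topological orders is order-modular. On three nodes it gives the arc sets $\emptyset$, $\{12\}$, $\{13\}$, $\{12,13\}$ the weights $6,3,3,2$. A product over parent sets would require $6\cdot2=3\cdot3$.

## 2 Bayesian Averaging for Ancestor Relations

Let $N=\{1,\dots,n\}$. For a DAG $A$ and a linear order $L$ on $N$, write $A_v$ for the set of parents of $v$ in $A$ and $L_v$ for the set of predecessors of $v$ in $L$. Write $A\subseteq L$ if $A_v\subseteq L_v$ for every $v$. Under an *order-modular* prior, the graph, the order, and the observed data $D$ have the joint probability

$$p(A,L,D)=\prod_{v\in N}\rho_v(L_v)\,\beta_v(A_v) \tag{1}$$

if $A\subseteq L$, and zero otherwise. Here $\rho_v$ is a prior weight for predecessor sets, and $\beta_v(A_v)$ is a prior weight for the parent set times the local marginal likelihood. We allow $\rho_v$ and $\beta_v$ to be any nonnegative functions on the subsets of $N\setminus\{v\}$, provided that $p(D)>0$. In particular, indegrees are unrestricted. Normalizing constants may be omitted, since they cancel in the end.

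For distinct nodes $s$ and $t$, let $s\rightsquigarrow t$ be the event that $A$ has a directed path from $s$ to $t$. As in [8], we take the values of $\rho_v$ and $\beta_v$ as given, and we charge one unit for an arithmetic operation, a table access, or a stored number. We abbreviate $S\setminus\{v\}$ to $S-v$.

### 2.1 Computation

Fix a node $s$, and let $R(A)$ be the set of nodes reachable from $s$ in $A$, including $s$ itself. A guess $T\subseteq N$ for this set can be tested at each node separately. For $P\subseteq N-v$, let $f_v(P,T)=1$ if the equivalence

$$v\in T\iff \big(v=s\ \text{ or }\ P\cap T\neq\emptyset\big)$$

holds, and let $f_v(P,T)=0$ otherwise.

**Lemma 1.** *For every DAG $A$, the product $\prod_{v\in N}f_v(A_v,T)$ is $1$ if $T=R(A)$ and $0$ otherwise.*

*Proof.* The set $R(A)$ passes all $n$ tests, because a node other than $s$ is reachable exactly when one of its parents is. Only one set can pass them all: taken in a topological order, the tests determine for one node after another whether it lies in $T$. □

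Thus the event $R(A)=T$ is a modular feature, and we may treat it like any other.

**Theorem 1 (Parviainen and Koivisto [8]).** *Under any order-modular prior, the probabilities $p(s\rightsquigarrow t\mid D)$ can be computed for one node $s$ and all $t\neq s$ in $O(3^n n)$ time, and for all pairs in $O(3^n n^2)$ time. Both computations use $O(3^n)$ space.*

*Proof.* For $S\subseteq N-v$ and $T\subseteq N$, put

$$\alpha_v(S,T)=\rho_v(S)\sum_{P\subseteq S}f_v(P,T)\,\beta_v(P)\,. \tag{2}$$

A DAG $A\subseteq L$ is an arbitrary choice of a subset $A_v\subseteq L_v$ for each $v$. Hence (1), Lemma 1, and the distributive law give

$$p(R(A)=T,\,D)=\sum_L\prod_{v\in N}\alpha_v(L_v,T)\,. \tag{3}$$

For any $S,T\subseteq N$, let $F(S,T)$ be the right-hand side of (3) with $L$ ranging over the orders of $S$ and $v$ over $S$. Then $F(\emptyset,T)=1$, and for nonempty $S$, grouping the orders by their last node gives

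$$F(S,T)=\sum_{v\in S}\alpha_v(S-v,T)\,F(S-v,T)\,. \tag{4}$$

The test $f_v(P,T)$ inspects $T$ only on $P\cup\{v\}$, so

$$F(S,T)=F(S,T\cap S)\,. \tag{5}$$

It therefore suffices to evaluate (4) for the $3^n$ pairs $T\subseteq S\subseteq N$, in order of increasing $|S|$, looking up $F(S-v,T)$ as $F(S-v,T-v)$.²

To obtain the coefficients, first tabulate $\hat\beta_v(S)=\sum_{P\subseteq S}\beta_v(P)$ for all $S\subseteq N-v$ by direct summation. This takes $3^{n-1}$ terms per node. The sum in (2) is then available in constant time, as follows.

| | $v\notin T$ | $v\in T$ |
|---|---|---|
| $v\ne s$ | $\hat\beta_v(S\setminus T)$ | $\hat\beta_v(S)-\hat\beta_v(S\setminus T)$ |
| $v=s$ | $0$ | $\hat\beta_v(S)$ |

So $F$ is computed in $O(3^n n)$ time. By (3),

$$p(s\rightsquigarrow t\mid D)=\sum_{T\ni t}F(N,T)\Big/\sum_{T}F(N,T)\,,$$

which takes a further $O(2^n n)$ time for all $t\ne s$. The tables hold $3^n+O(2^n n)=O(3^n)$ numbers. Running the computation for each $s$ in the same memory gives the bounds for all pairs. □

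² The pair $(S,T)$ can be stored at address $c(S)+c(T)<3^n$, where $c(X)=\sum_{v\in X}3^{v-1}$ is tabulated in advance.

## 3 An Example

Let $N=\{s,t,u\}$, and let all values of $\rho_v$ and $\beta_v$ equal $1$. Then the $6\cdot 8=48$ pairs $A\subseteq L$ are equally probable, and $\hat\beta_v(S)=2^{|S|}$. The event $s\rightsquigarrow t$ receives the following terms of (3), with the factors listed in node order. All its other terms vanish.

| Order | $T=\{s,t\}$ | $T=N$ |
|---|---|---|
| $s,t,u$ | $1\cdot1\cdot1$ | $1\cdot1\cdot3$ |
| $s,u,t$ | $1\cdot1\cdot2$ | $1\cdot1\cdot3$ |
| $u,s,t$ | $1\cdot2\cdot2$ | $0$ |

Hence $p(s\rightsquigarrow t\mid D)=13/48$.

The example also reveals a small slip in the printed recurrence of [8, Lemma 2]. Its initial values make every entry with $s\notin S$ vanish, so it misses the last row and returns $9$ instead of $13$. The slip is repaired by starting from the value $1$ at the empty set and treating $v=s$ separately, as the proof above does.

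## 4 Discussion

Parviainen and Koivisto [8] introduce a family of partial DAGs for every node subset, order on that subset, and descendant set. One lemma relates these families to the target probability. A second derives the recurrence by an induction that decomposes the order, the graph, and the descendant set together. The fast zeta transform then supplies the coefficients.

That argument is already elementary, and we do not improve its bounds. The present proof is simpler in three respects. First, it reasons about reachability only once, in Lemma 1, which concerns a single unweighted DAG. Second, the graphs are summed out in (3), before dynamic programming begins. No families of partial DAGs have to be defined or decomposed, and for each fixed $T$ the recurrence (4) is just that of Koivisto and Sood [7], an identity valid for arbitrary coefficients. Third, direct summation fits within the time bound, so no transform or other outside result is needed.

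The proof also isolates the source of the base $3$ in the bounds, namely the sharing of subproblems expressed by (5). Memory is the main practical limit of the algorithm [5], and one can save memory by sharing less. Choose a set $K$ of $k$ nodes and make a separate run for each of the $2^k$ values of $T\cap K$. Within a run, $F(S,T)$ is determined by $S$ and $(T\cap S)\setminus K$, which leaves $2^k3^{n-k}$ entries. All ancestor probabilities are then obtained in $O(4^k3^{n-k}n^2)$ time and $O(2^k3^{n-k}+2^n n)$ space. We do not know whether, for order-modular priors, $O(3^n n^2)$ time and $O(2^n n)$ space can be achieved together.
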